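# Unary negation fragment with stratified complements of equivalence relations has the finite model property

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the unary negation fragment with arbitrarily many equivalence relations, extended by atoms for the complements of these relations. A sentence is *stratified* if its equivalences can be ordered so that $E$ strictly precedes $F$ whenever $E$ and the complement of $F$ occur under exactly the same unary negations. We prove that every satisfiable stratified sentence has a model of at most triply exponential size, that such a size can be enforced, and that satisfiability is 3-ExpTime-complete. For a fixed number of strata, doubly exponential models suffice and the problem is 2-ExpTime-complete. Permitting any cycle of dependencies between the equivalences leads to undecidability. So does replacing equivalences by any other non-trivial universal Horn class of reflexive relations. The positive results extend to guarded negation with equivalences outside guards.

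## 1 Introduction

The unary negation fragment, UNFO, of ten Cate and Segoufin [7] extends existential positive first-order logic by negation of formulas with at most one free variable. It contains modal logic and unions of conjunctive queries, it has the finite model property, and its satisfiability problem is 2-ExpTime-complete. Danielski and Kieroński [12] showed that the last two properties survive when any number of binary symbols must be interpreted as equivalences. In their logic, UNFO+EQ, every satisfiable sentence has a doubly exponential model. Two-variable logic, by contrast, is undecidable with three equivalences [19].

An equivalence typically says that two objects share the value of an attribute. UNFO+EQ can forbid configurations in which certain values coincide, but it has no means of testing that values differ. For instance, it cannot bound the number of classes, since two disjoint copies of a model again form a model. The obvious remedy is to admit atoms $\overline E(x,y)$, meaning $\neg E(x,y)$. We could then write number restrictions and functional dependencies:

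$$\forall x y_0y_1y_2\,\Big(\bigwedge_i R(x,y_i)\to\bigvee_{i<j}E(y_i,y_j)\Big),\tag{1}$$

$$\forall xx'yy'\,\big(E(x,x')\wedge R(x,y)\wedge R(x',y')\to F(y,y')\big).\tag{2}$$

This remedy looks unpromising, because an equivalence can simulate equality and UNFO with inequality is undecidable [7]. We ask how much of it can be saved.

The answer depends on which symbols occur together. The *dependency graph* of a sentence has an arc $E\to F$ if an $E$-atom and an $\overline F$-atom lie under exactly the same unary negations. Written as negated existential sentences, (1) produces no arc and (2) produces the arc $E\to F$. A sentence is *stratified* if its graph is acyclic. One equivalence may thus be used with both polarities, and all UNFO+EQ sentences are stratified.

In this paper we show that stratified sentences have the finite model property. If a satisfiable sentence has length $n$ and the paths of its acyclic dependency graph have at most $h$ vertices, then it has a model of size $2^{2^{n^{O(h)}}}$. Satisfiability can be decided within the same time bound (Theorem 3.1). For fixed $h$ these are the doubly exponential bounds of [12], now for a larger logic. For unbounded $h$ the problem is 3-ExpTime-complete, and triply exponential models are needed (Theorem 4.1).

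Two further results mark the limits of this theorem. If the permitted dependencies contain any cycle, then satisfiability and finite satisfiability are undecidable (Theorem 5.1). Moreover, the theorem is specific to equivalences. For every other universal Horn class of reflexive relations, apart from two trivial ones, both problems are undecidable with one distinguished symbol and no arc at all (Theorem 5.2).

Our construction first unravels a model into a tree, keeping at each cut a bounded set of classes that decide all relevant inequalities. It then folds the tree, identifying classes more aggressively the later their equivalence comes in the stratification. Both steps use acyclicity.

**Related work.** Decidability is known for UNFO with regular path expressions [18] and with transitive closure [14], and for guarded negation with transitive relations outside guards [2]. Finite satisfiability is decidable for UNFO with transitive relations, constants and inclusions of binary relations [13]. None of these logics admits unguarded complements of the distinguished relations in arbitrary conjunctive queries. Fiuk [15] proved that the equality-free guarded fragment with nested equivalences has the finite model property and is Tower-complete. That logic becomes undecidable with two independent equivalences.

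The closest predecessors of our restriction concern finite data trees. Björklund, Martens and Schwentick [5] and Czerwiński, David, Murlak and Parys [11] obtained decidability for queries and constraints that do not mix data equalities with data inequalities. This corresponds to a graph with one vertex and no arc. The idea of bounding the number of values that cross a cut comes from [11]. The structures in these works are finite trees from the outset, so the finite model property is not at issue there.

We borrow several other ideas. Lemma 2.3 is a standard linear-algebra argument going back to Lovász [20]. Gluing models along closed sets resembles the use of algebraic closure by Cherlin, Shelah and Shi [10], and our closures are finite for the same reason as Herbrand universes of stratified many-sorted vocabularies [1]. Folding a tree according to truncated, coloured histories follows Rosati [21], Bárány, Gottlob and Otto [4], and Gogacz and Marcinkowski [16]. To handle inequalities, we let the depth of truncation vary with the stratum.

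**Organization of the paper.** Section 2 defines the logic and its normal form. Section 3 proves the small model theorem, and Section 4 the matching lower bounds. Section 5 contains the undecidability results. Section 6 treats guarded negation, and Section 7 lists open questions.

## 2 Preliminaries

### 2.1 Logics and structures

Signatures are relational and, as in [12], split into $\sigma_{\rm base}$ and $\sigma_{\rm dist}$. The symbols of $\sigma_{\rm dist}$ are binary. Except in Section 5.2, they are interpreted as equivalences. The logic UNFO+EQ$^\pm$ has the grammar

$$\varphi::=R(\bar x)\mid x=y\mid E(x,y)\mid\overline E(x,y)\mid\varphi\wedge\varphi\mid\varphi\vee\varphi\mid\exists x\,\varphi\mid\neg\varphi(x),$$

where $R\in\sigma_{\rm base}$, $E\in\sigma_{\rm dist}$, and the negated formula has at most one free variable. The expression $\overline E(x,y)$ counts as an atom and holds iff $E(x,y)$ fails.

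We write $\forall\bar x(\alpha\to\bigvee_i\beta_i)$ for $\neg\exists\bar x(\alpha\wedge\bigwedge_i\beta_i')$. Here $\beta_i'$ is $\overline E(x,y)$ if $\beta_i$ is $E(x,y)$, and it is $\neg\beta_i$ if $\beta_i$ is a formula with at most one free variable.

**Definition 2.1.** Two occurrences of atoms are in the same *block* if they are in the scope of exactly the same occurrences of $\neg$. The *dependency graph* of $\varphi$ has the distinguished symbols of $\varphi$ as vertices. It has an arc $E\to F$, possibly a loop, if some block contains an $E$-atom and an $\overline F$-atom.

If this graph is acyclic, then $\varphi$ is *stratified*. In that case the *rank* of $E$ is the largest number of vertices on a path ending in $E$. The *height* of $\varphi$ is the largest rank, or $1$ if there are no distinguished symbols.

### 2.2 Normal form

We will treat equivalence classes as elements in their own right. We therefore use many-sorted structures, whose sorts $0,\dots,h$ are also called *ranks*. Every variable and every argument position has a rank, and all assignments respect ranks. A structure is given by its elements and its *facts* $R(\bar a)$.

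A *pattern* $q$ is a finite non-empty set of relational atoms, together with some inequalities $u\neq v$ between variables of equal rank occurring in these atoms. A *match* of $q$ is an assignment satisfying its atoms and inequalities. A *join variable* is a variable that occurs in two different atoms. The pattern is *stratified* if every variable occurring in an inequality has greater rank than every join variable. In particular, each variable of an inequality then occurs in exactly one atom.

A *system* $\Sigma$ consists of a finite set $Q$ of stratified patterns and, for each relation symbol $R$, one *requirement*

$$\forall\bar x\,(R(\bar x)\to\psi_R(\bar x)).$$

The variables $\bar x$ are distinct, and $\psi_R$ is existential positive. It may use equalities and may be $\top$. There is a nullary symbol $\mathit{Start}$, which occurs only as the premise of its own requirement. A *model* of $\Sigma$ satisfies $\mathit{Start}$ and the requirements, and has no match of any pattern of $Q$.

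For $t\ge2$, the system is *$t$-bounded* if $|Q|\le2^t$ and the following are all at most $t$: the number of ranks, the number of symbols, the length of each requirement, and the numbers of atoms, variables and inequalities in each pattern.

**Lemma 2.2.** *Given a stratified sentence $\varphi$ of length $n$ and height $h$, one can compute in exponential time an $n^{O(1)}$-bounded system $\Sigma$ with ranks $0,\dots,h$ such that:*

1. *if $\varphi$ has a model, then so does $\Sigma$;*
2. *if $\Sigma$ has a model, then $\varphi$ has a model of no greater size.*

*Proof.* By adding vacuous quantifiers, assume that every negated subformula has the form $\neg\theta(x)$, where $x$ need not occur in $\theta$. The variables and base symbols of $\varphi$ live in rank $0$. Introduce unary symbols on rank $0$: a symbol $U$, and a symbol $P_\theta$ for each negated subformula. For each $E\in\sigma_{\rm dist}$ introduce $M_E(x,u)$ and $D_E(u,v)$, where $x$ has rank $0$ and $u,v$ have the rank of $E$.

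Let $\beta$ be $\varphi$ or one of the $\theta$. Form $\beta^{\neq}$ by replacing each maximal negated subformula $\neg\theta'(y)$ by $P_{\theta'}(y)$, relativizing the remaining quantifiers to $U$, and then substituting

$$E(x,y)\mapsto\exists u\,(M_E(x,u)\wedge M_E(y,u)),$$

$$\overline E(x,y)\mapsto\exists uv\,(M_E(x,u)\wedge M_E(y,v)\wedge u\ne v).$$

Let $\beta^D$ be the same formula with $D_E(u,v)$ in place of $u\ne v$. The non-trivial requirements are

$$\mathit{Start}\to(\exists x\,U(x))\wedge\varphi^D,$$

$$U(x)\to\bigwedge_E\exists u\,M_E(x,u)\wedge\bigwedge_\theta\big(P_\theta(x)\vee\theta^D(x)\big).$$

For all $E$ and $\theta$ we forbid

$$D_E(u,u),\qquad M_E(x,u)\wedge M_E(x,v)\wedge u\ne v,\qquad P_\theta(x)\wedge\theta^{\neq}(x).$$

The first two formulas are stratified patterns. In the third, rename the bound variables apart, pass to disjunctive normal form, and eliminate equalities by identifying variables of rank $0$. This gives exponentially many patterns of polynomial size.

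In each of them, a join variable has rank $0$ or comes from an $E$-atom in the outermost block of $\theta$. A variable of an inequality comes from an $\overline F$-atom of the same block. The rank of $F$ is positive, and it exceeds the rank of every such $E$ because $E\to F$ is an arc. So the patterns are stratified.

A model of $\varphi$ becomes a model of $\Sigma$ when we add its classes as new elements. We interpret $U$ as the old domain, $M_E$ as membership, $D_E$ as distinctness of $E$-classes, and $P_\theta$ as $\neg\theta$.

Conversely, in a model of $\Sigma$ each element of the non-empty set $U$ has exactly one $M_E$-successor. Restrict the base relations to $U$, and let $E$ relate elements with the same successor. On $U$, the formula $\theta^D$ implies $\theta^{\neq}$. Hence the requirements and patterns make both of them equivalent to $\neg P_\theta$. By induction on subformulas, $P_\theta$ defines $\neg\theta$ on $U$. Since $\varphi^D$ holds, so does $\varphi$. ∎

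### 2.3 Basic facts

Two tuples of the same length are *apart* if they differ in every coordinate.

**Lemma 2.3.** *Every set $S\subseteq X^r$ has a subset $S'$ of size at most $2^r$ with the following property. If a tuple $\bar c$, with entries not necessarily in $X$, is apart from some member of $S$, then it is apart from some member of $S'$.*

*Proof.* Treat the members of $X$ as indeterminates over $\mathbb Q$, and work in their field of rational functions. For $\bar s\in S$ put $v(\bar s)=(\prod_{i\in J}s_i)_{J\subseteq\{1,\dots,r\}}$. Choose $S'$ so that its vectors form a basis of the span of $v(S)$. Then $|S'|\le2^r$.

Given $\bar c$, replace its entries outside $X$ by $0$. The product $\prod_i(s_i-c_i)$ is a linear function of $v(\bar s)$, and it is non-zero iff $\bar s$ is apart from $\bar c$. If it vanishes on $S'$, it vanishes on $S$. ∎

We call $S'$ a *representative subset* of $S$.

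We use three published results.

- Satisfiability of UNFO is 2-ExpTime-hard [7].
- Alternating doubly exponential space equals 3-ExpTime [8].
- No decidable set contains all domino systems that tile some finite torus and excludes all those that do not tile $\mathbb N\times\mathbb N$ ([17], see also [6]).

## 3 Small model theorem for stratified sentences

This section proves our main result.

**Theorem 3.1.** *Every satisfiable stratified UNFO+EQ$^\pm$ sentence of length $n$ and height $h$ has a model of size at most $2^{2^{n^{O(h)}}}$. Satisfiability of such sentences is decidable in deterministic time $2^{2^{n^{O(h)}}}$.*

By Lemma 2.2 we may work with a $t$-bounded system $\Sigma$ with ranks $0,\dots,h$. Fix one, and put $w=2^{10t^{h+1}}$.

The proof in [12] verifies universal constraints by mapping small pieces of the new structure homomorphically into the old one. This argument is not available here, since a homomorphism may identify the two sides of an inequality. Even ordinary unravelling is unsafe, as it splits classes that the sentence may require to stay together. We first determine which elements must be kept when the model is cut.

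### 3.1 Closed sets

Let $\mathfrak A$ be a model of $\Sigma$, let $q\in Q$, and let $p$ be a set of atoms of $q$. A *match of $p$* is an assignment to $\mathrm{var}(p)$ that satisfies $p$ and those inequalities of $q$ which have both sides in $\mathrm{var}(p)$.

Let $\partial p$ be the set of variables occurring both in $p$ and in $q\setminus p$. List the *crossing* inequalities as $y_1\ne z_1,\dots,y_r\ne z_r$, where $y_i\in\mathrm{var}(p)$ and $z_i\notin\mathrm{var}(p)$. A match of $q$ is precisely a union of matches of $p$ and of $q\setminus p$ that agree on $\partial p$ and satisfy the crossing inequalities.

For each assignment $a:\partial p\to A$, fix a representative subset of

$$\{(g(y_1),\dots,g(y_r)) : g\text{ is a match of }p\text{ in }\mathfrak A\text{ extending }a\},$$

and let $K(q,p,a)$ be the set of entries of its tuples. This set has at most $t2^t$ elements. Since $q$ is stratified, each of them has greater rank than every value of $a$.

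A set $X\subseteq A$ is *closed* if it includes $K(q,p,a)$ whenever it contains all values of $a$. Write $\mathrm{cl}(X)$ for the least closed superset of $X$.

**Lemma 3.2.** *If $|X|\le t$, then $|\mathrm{cl}(X)|\le w$.*

*Proof.* Let $k_j$ be one plus the number of elements of rank at most $j$ in $\mathrm{cl}(X)$, with $k_{-1}=1$. Such an element lies in $X$ or in some $K(q,p,a)$, where the values of $a$ lie in $\mathrm{cl}(X)$ and have rank below $j$. Therefore

$$k_j\le1+t+2^t\cdot2^t\cdot k_{j-1}^t\cdot t2^t\le2^{5t}k_{j-1}^t.$$

It follows that $\log_2k_h\le5(t+t^2+\dots+t^{h+1})\le10t^{h+1}$. ∎

### 3.2 Tree-like models

A *tree-like structure* $\mathfrak T$ is given by a rooted tree in which each node $s$ carries a *bag* $B_s$ of at most $w$ elements, a set $W_s$ of at most $t$ facts over $B_s$, and a fact $f_s$ called its *trigger*. The *interface* $I_s$ is the intersection of $B_s$ with the bag of the parent. At the root it is empty. We require:

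- **(t1)** The nodes whose bags contain a given element form a connected set.
- **(t2)** The trigger $f_s=R(\bar a)$ is a fact over $I_s$, and $\psi_R(\bar a)$ holds in the structure $(B_s,W_s)$. The trigger of the root is $\mathit{Start}$.
- **(t3)** The children of $s$ correspond bijectively to the facts of $W_s$, which are their triggers.

The elements of $\mathfrak T$ are those of the bags. Its facts are $\mathit{Start}$ and the members of the sets $W_s$. Every fact is a trigger, so $\mathfrak T$ satisfies all requirements. The *cone* $\mathfrak T_s$ is the union of the structures $(B_{s'},W_{s'})$ over the subtree rooted at $s$.

**Lemma 3.3.** *If $\Sigma$ has a model, then it has a tree-like model.*

*Proof.* Let $\mathfrak A\models\Sigma$. For each fact $e=R(\bar a)$ of $\mathfrak A$, choose a set $X_e\supseteq\bar a$ of at most $t$ elements and a set $W_e$ of at most $t$ facts of $\mathfrak A$ over $X_e$, such that $(X_e,W_e)\models\psi_R(\bar a)$. Form the tree whose root is labelled $\mathit{Start}$ and in which the children of a node labelled $e$ are labelled by the members of $W_e$.

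Take a copy $\mathfrak A_s$ of the whole of $\mathfrak A$ for each node $s$. If a non-root node $s$ is labelled $R(\bar a)$, identify the copy of each element of $\mathrm{cl}(\bar a)$ in $\mathfrak A_s$ with its copy at the parent. Let $\mathfrak A^*$ be the resulting union. No two elements of one copy are identified.

For a node $s$ labelled $e$, let $B_s,W_s,f_s$ be the copies of $\mathrm{cl}(X_e),W_e,e$ in $\mathfrak A_s$. Each glued set lies in both adjacent bags, so it is the interface of the lower node, and (t1) holds. By Lemma 3.2 we obtain a tree-like structure, all of whose facts hold in $\mathfrak A^*$. It remains to show that no pattern has a match in $\mathfrak A^*$.

Suppose otherwise. Choose a match $g$ of some $q\in Q$ and a finite set $Z$ of nodes, closed under taking parents, such that $g$ uses only facts of the copies indexed by $Z$. Make this choice so that $|Z|$ is least. Since $\mathfrak A\models\Sigma$, we have $|Z|>1$.

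Let $s$ be a leaf of $Z$, with parent $s'$, and let $p$ consist of the atoms that $g$ sends to facts of $\mathfrak A_s$. This copy meets the other copies indexed by $Z$ only in $I_s$. Hence $g(\partial p)\subseteq I_s$.

The tuple $g(\bar y)$ is apart from $g(\bar z)$, where $y_i\neq z_i$ are the crossing inequalities of $p$. So some representative tuple is also apart from $g(\bar z)$. As $I_s$ is a copy of a closed set, the entries of this tuple lie in $I_s$. We obtain a match $g'$ of $p$ in $\mathfrak A_s$ which agrees with $g$ on $\partial p$, sends $\bar y$ into $I_s$, and has $g'(\bar y)$ apart from $g(\bar z)$.

Now transfer $g'$ to the copy $\mathfrak A_{s'}$. Its values on $\partial p$ and $\bar y$ do not change, since they lie in $I_s$. Together with the restriction of $g$ to $\mathrm{var}(q\setminus p)$, it forms a match of $q$ that uses only $Z\setminus\{s\}$. This contradicts minimality. ∎

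### 3.3 Regular tree-like models

Next we make the tree regular by recording which parts of patterns occur in each cone. This step is standard, and it corresponds to the use of declarations in [12].

A *trace* over a set $I$ is a triple $(q,p,\delta)$, where $q\in Q$, $p$ is a non-empty set of atoms of $q$, and $\delta:\mathrm{var}(p)\to I\cup\{*\}$. A match of $p$ in $\mathfrak T_s$ *leaves* a trace over $I_s$, obtained by replacing its values outside $I_s$ by $*$.

A *type* is a triple $(I,f,\Delta)$. Here $I=\{1,\dots,k\}$, with $0\le k\le w$, is equipped with ranks, $f$ is a fact over $I$, and $\Delta$ is a set of traces over $I$ in none of which $p$ is the whole of $q$.

A *tile* for this type consists of:

- a ranked set $B=\{1,\dots,m\}$ extending $I$, with $m\le w$;
- a set $W$ of at most $t$ facts over $B$ such that $(B,W)\models\psi_R(\bar a)$, where $f=R(\bar a)$;
- for each $e\in W$, a *child type* $(I_e,f_e,\Delta_e)$ and a rank-preserving injection $\iota_e:I_e\to B$ sending $f_e$ to $e$.

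We further require that $\Delta$ contain every trace that can be *assembled* in the tile, in the following sense. Put $\iota_e(*)=*_e$. Take a partition of $p$ into possibly empty parts $p_0$ and $p_e$, for $e\in W$, and a map $g:\mathrm{var}(p)\to B\cup\{*_e:e\in W\}$ such that:

- **(a1)** $g$ sends the atoms of $p_0$ to facts of $W$;
- **(a2)** if $p_e\neq\emptyset$, then on $\mathrm{var}(p_e)$ the map $g$ equals $\iota_e\circ\delta_e$ for some $(q,p_e,\delta_e)\in\Delta_e$;
- **(a3)** no inequality of $q$ has both sides sent to the same element of $B$.

The assembled trace is obtained from $g$ by replacing all values outside $I$ by $*$.

A *certificate* is a set of types that contains a type $(\emptyset,\mathit{Start},\Delta)$ and in which every type has a tile with all child types in the set. Given a certificate, fix one such tile for each type. Unfold these tiles from the initial type, attaching children along the injections $\iota_e$ and making all other elements fresh. We call the resulting tree-like structure *regular*.

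**Lemma 3.4.** *If $\Sigma$ has a tree-like model, then it has a certificate. Every regular structure obtained from a certificate is a model of $\Sigma$.*

*Proof.* In a tree-like structure, the cones of the children of $s$ meet one another and $B_s$ only within their interfaces. Consider a match of $p$ in $\mathfrak T_s$. Assign each atom to $W_s$ or to a child cone containing its image. Replace each value outside $B_s$ by the symbol $*_e$ of the child cone containing it. This assembles the trace of the match from $W_s$ and traces left at the children.

Conversely, suppose that a trace is assembled from $W_s$ and traces left at the children, and choose matches leaving the latter traces. A variable shared by two parts is sent by $g$ into $B_s$, so these matches and the assignment for $p_0$ agree. Their union satisfies every inequality whose sides have different $g$-values. By (a3), any other inequality within $\mathrm{var}(p)$ has both sides sent to one $*_e$, and is then satisfied by the match of $p_e$. So the assembled trace is left at $s$.

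Now take a tree-like model. Number each bag, starting with its interface, and let $\Delta_s$ be the set of traces left at $s$. By the second paragraph, the triples $(I_s,f_s,\Delta_s)$ form a certificate.

In a regular structure, every trace left at $s$ belongs to the set $\Delta$ of its type. This follows from the first paragraph, by induction on the depth below $s$ within which the facts of the match are found. A match of a whole pattern would therefore put a prohibited trace into the type of the root. ∎

### 3.4 Building the finite model

Fix a regular model $\mathfrak T$. Its bags are numbered by their tiles, with the interfaces first.

An element $v$ is *born* at the highest node $b(v)$ whose bag contains it. The *number* of $v$ is its number in that bag. Its *predecessors* are the elements of that bag with smaller numbers, listed in order. We write $v\to u$ if $u$ is a predecessor of $v$.

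Along an arc, the pair consisting of the depth of birth and the number decreases lexicographically. So we may use induction along arcs. Any two distinct elements of a common bag are joined by an arc. Indeed, either they are born at the same node, or (t1) puts one of them in the interface of the birth node of the other.

Define the *colour* of $v$ inductively as the least positive integer that is not the colour of an element reachable from $v$ by a path of length $1,\dots,t$. There are fewer than $w^t$ such elements, so colours are at most $w^t$. Distinct elements of a bag have distinct colours.

Define equivalences on the elements of $\mathfrak T$ as follows:

- $v\equiv_0v'$ if $v,v'$ have the same number and colour, and $b(v),b(v')$ have the same type;
- $v\equiv_{d+1}v'$ if $v\equiv_0v'$ and, for every $i$, their $i$-th predecessors are $\equiv_d$-equivalent.

These relations preserve ranks, and $\equiv_{d+1}$ refines $\equiv_d$. If $v\equiv_dv'$ and $i\le d$, then the same colours are reachable from $v$ and from $v'$ by paths of length $i$. The last two assertions follow by induction on $d$.

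Put $d_j=(h-j+2)t$. For elements $v,v'$ of rank $j$, let

$$v\approx v'\quad\text{iff}\quad v\equiv_{d_j}v'.$$

Our finite structure is $\mathfrak F=\mathfrak T/{\approx}$, whose facts are the images of the facts of $\mathfrak T$. Each step up in rank shortens the remembered history by $t$. We will see that this pays for lifting a match from $\mathfrak F$ to $\mathfrak T$.

### 3.5 Correctness of the construction

**Claim 3.5.** *There is no sequence $v_1\to u_1\equiv_tv_2\to u_2\equiv_t\dots\equiv_tv_m\to u_m\equiv_tv_1$ with $1\le m\le t$.*

*Proof.* The colour of $v_1$ is reachable from $v_m$ in one step. It is therefore reachable from $u_{m-1}$ in one step, and from $v_{m-1}$ in two. Continuing backwards, we find that it is reachable from $v_1$ in $m$ steps. This contradicts the choice of colours. ∎

**Claim 3.6.** *Let $d\ge t$ and $v\equiv_{d+1}v'$. There is an isomorphism $\pi:\mathfrak T_{b(v)}\to\mathfrak T_{b(v')}$ which maps $B_{b(v)}$ onto $B_{b(v')}$ and satisfies $\pi(u)\equiv_du$ for all $u$.*

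*Proof.* The two nodes have the same type, so their subtrees are unfolded from the same tiles. Let $\pi$ send the $i$-th element of each bag to the $i$-th element of the corresponding bag.

If $u$ is a predecessor of $v$, then $\pi(u)\equiv_du$ by assumption. This covers the interface of $b(v)$.

Every other element $u$ of the cone is born in the subtree. Then $\pi(u)$ is born at the corresponding node and has the same number, and $\pi$ maps the predecessors of $u$ in order to those of $\pi(u)$. By induction along arcs, corresponding predecessors are $\equiv_d$-equivalent. Since $d\ge t$, the same colours are excluded for $u$ and for $\pi(u)$. So these elements have the same colour, and $u\equiv_{d+1}\pi(u)$. ∎

The next lemma turns approximate agreement of assignments into exact agreement.

**Lemma 3.7.** *Let $q\in Q$ and $d\ge t$. For each atom $\alpha$ of $q$, let $g_\alpha$ be an assignment satisfying $\alpha$ in $\mathfrak T$. Suppose that $g_\alpha(x)\equiv_{d+t}g_\beta(x)$ whenever $x$ occurs in both $\alpha$ and $\beta$. Then a single assignment $g$ satisfies all atoms of $q$ in $\mathfrak T$ and has $g(x)\equiv_dg_\alpha(x)$ whenever $x$ occurs in $\alpha$.*

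*Proof.* We process the variables one at a time. At stage $i$, exactly $i$ variables are *finished*, and the others are *open*. The atoms are partitioned into *pieces*. Each piece $p$ has a node $s_p$ and an assignment $g_p$ satisfying its atoms in $\mathfrak T_{s_p}$. We maintain three conditions:

- **(s1)** Each finished variable occurs in only one piece.
- **(s2)** The map $g_p$ sends the open variables of $p$ into $B_{s_p}$.
- **(s3)** If $\alpha\in p$ and $x$ occurs in $\alpha$, then $g_p(x)\equiv_{d+t-i}g_\alpha(x)$.

By (s3) and the hypothesis, the values of one variable in different pieces are $\equiv_{d+t-i}$-equivalent. At stage $0$, each atom $\alpha$ forms a piece, with assignment $g_\alpha$ and a node $s$ such that $W_s$ contains its image.

Suppose that some variable is open at stage $i$. Then $i<t$. For open variables, write $x\Rightarrow y$ if $g_p(x)\to g_p(y)$ in some piece $p$ containing both. A simple cycle of $\Rightarrow$ would contradict Claim 3.5. Choose an open variable $x$ with no incoming arc.

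Let $p$ be a piece containing $x$, and put $v_p=g_p(x)$. If $y$ is an open variable of $p$, then $g_p(y)$ and $v_p$ lie in a common bag. By the choice of $x$, the element $g_p(y)$ is $v_p$ or a predecessor of $v_p$. In either case it belongs to $B_{b(v_p)}$. Also, $b(v_p)$ is $s_p$ or an ancestor of $s_p$. We may therefore replace $s_p$ by $b(v_p)$.

Fix one of the elements $v_p$ and call it $v$. For each piece $p$ containing $x$, compose $g_p$ with the isomorphism $\mathfrak T_{b(v_p)}\to\mathfrak T_{b(v)}$ from Claim 3.6. The claim applies because $d+t-i-1\ge t$, and every value stays in its $\equiv_{d+t-i-1}$-class.

A variable shared by two of these pieces is open. Its two new values lie in $B_{b(v)}$ and have the same colour, so they coincide. We can thus merge all these pieces into one, with node $b(v)$, and declare $x$ finished. Conditions (s1)–(s3) hold at stage $i+1$.

After at most $t$ stages all variables are finished. Let $g$ be the union of the $g_p$. ∎

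**Lemma 3.8.** $\mathfrak F\models\Sigma$.

*Proof.* Every fact of $\mathfrak F$ is the image of a fact of $\mathfrak T$, and homomorphisms preserve the formulas $\psi_R$. Hence $\mathit{Start}$ and the requirements hold.

Suppose that $g'$ is a match of $q\in Q$ in $\mathfrak F$. For each atom $\alpha$, choose a fact of $\mathfrak T$ that projects to $g'(\alpha)$. The projection is injective on bags, so repeated variables of $\alpha$ correspond to equal entries of this fact. We obtain an assignment $g_\alpha$ that satisfies $\alpha$ and projects to $g'$ on $\mathrm{var}(\alpha)$.

If $q$ has no join variable, then the union of the $g_\alpha$ is a match of $q$ in $\mathfrak T$, which is impossible.

Otherwise, let $\ell$ be the largest rank of a join variable. We have $d_j\ge d_\ell$ for $j\le\ell$, so the $g_\alpha$ agree up to $\equiv_{d_\ell}$. Apply Lemma 3.7 with $d=d_\ell-t\ge t$ to get an assignment $g$ satisfying all atoms of $q$.

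Consider an inequality $u\neq v$ of $q$. Its variables have some rank $j>\ell$, by stratification, so $d_j\le d$. Thus $g(u)$ and $g(v)$ still project to $g'(u)$ and $g'(v)$, which are different. Hence $g$ is a match of $q$ in $\mathfrak T$, again a contradiction. ∎

### 3.6 Size of models and complexity

There are at most $4^t(w+1)^t$ traces over a set of at most $w$ elements. So there are $2^{w^{O(t)}}$ types and candidate tiles, and a candidate can be checked in time $w^{O(t)}$.

To find a certificate, start with all types and repeatedly delete those that have no tile whose child types all remain. A certificate exists iff some type $(\emptyset,\mathit{Start},\Delta)$ survives. By Lemmas 3.3 and 3.4, this decides whether $\Sigma$ has a model, in time $2^{w^{O(t)}}$.

Let $m_d$ be the number of $\equiv_d$-classes. Then $m_0\le2^{w^{O(t)}}$ and $m_{d+1}\le m_0m_d^{w-1}\le m_d^w$. Since $\equiv_{d_0}$ refines $\approx$, we get

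$$|F|\le m_0^{\,w^{(h+2)t}}\le2^{w^{O(ht)}}\le2^{2^{t^{O(h)}}}.$$

Together with Lemma 2.2, this proves Theorem 3.1. ∎

## 4 Lower bounds

The height of a sentence is at most its length, so the bounds of Theorem 3.1 are at most triply exponential. We show that the third exponential is necessary, as is the linear dependence on $h$ in the top exponent of the size bound.

**Theorem 4.1.**

1. *Satisfiability (= finite satisfiability) of stratified sentences is 3-ExpTime-complete. For each fixed bound on the height it is 2-ExpTime-complete.*
2. *For all $m\ge2$ and $h\ge1$ there is a satisfiable stratified sentence of height $h$ and length $(mh)^{O(1)}$ whose models all have at least $2^{2^{m^h}-2}$ elements.*

Each stratum will multiply by $m$ the length of the bit strings that can be compared. Chaudhuri and Vardi [9] use the layers of a non-recursive Datalog program in a similar way.

### 4.1 Long numerals

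We use unary symbols $L_0,\dots,L_h,\mathit{One}$, binary base symbols $C_0,\dots,C_{m-1}$, and equivalences $E_1,\dots,E_h$. An element of $L_i$ will represent a number with $m^i$ bits. Its $C_j$-successors will represent the $j$-th digit of this number in base $2^{m^{i-1}}$.

Let $E_0(x,y)$ and $\mathit{Diff}_0(x,y)$ abbreviate the UNFO formulas saying that $x$ and $y$ agree, respectively disagree, on $\mathit{One}$. For $i\ge1$ define

$$\mathit{Same}_{i,j}(x,y):=\exists x'y'\,\big(C_j(x,x')\wedge C_j(y,y')\wedge E_{i-1}(x',y')\big),$$

$$\mathit{Diff}_i(x,y):=\exists x'y'\,\Big(\mathit{Diff}_{i-1}(x',y')\wedge\bigvee_j\big(C_j(x,x')\wedge C_j(y,y')\big)\Big).$$

For $1\le i\le h$ we impose:

- **(n1)** For each $j$, every element of $L_i$ has a $C_j$-successor, and all its $C_j$-successors lie in $L_{i-1}$.
- **(n2)** $\forall xy\,\big(L_i(x)\wedge L_i(y)\wedge\bigwedge_j\mathit{Same}_{i,j}(x,y)\to E_i(x,y)\big)$.
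- **(n3)** $\neg\exists xy\,\big(L_i(x)\wedge L_i(y)\wedge E_i(x,y)\wedge\mathit{Diff}_i(x,y)\big)$.

Let $x\in L_i$, and fix $j_1,\dots,j_i$. By (n1), some element is reachable from $x$ along $C_{j_1},\dots,C_{j_i}$. By (n3) with $y=x$, all such elements agree on $\mathit{One}$. So $x$ represents a well-defined number, and on $L_i$ the formula $\mathit{Diff}_i$ says that two numbers differ. By (n3), $E_i$-equivalent elements of $L_i$ represent the same number. The converse follows from (n2) by induction on $i$.

Let $\mathit{Min}_i(x)$ and $\mathit{Max}_i(x)$ say that none, respectively all, of the elements reachable from $x$ in $i$ steps along the $C_j$ satisfy $\mathit{One}$. These are UNFO formulas of polynomial length. Let $\mathit{Carry}_{i,j}(x,y)$ say that $x$ has a $C_j$-successor satisfying $\mathit{Max}_{i-1}$ and $y$ has one satisfying $\mathit{Min}_{i-1}$.

Put $\mathit{Succ}_0(x,y):=\neg\mathit{One}(x)\wedge\mathit{One}(y)$, and let $\mathit{Succ}_i(x,y)$ be

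$$\exists x'y'\Big(\mathit{Succ}_{i-1}(x',y')\wedge\bigvee_j\big(C_j(x,x')\wedge C_j(y,y')\wedge\bigwedge_{k>j}\mathit{Same}_{i,k}(x,y)\wedge\bigwedge_{k<j}\mathit{Carry}_{i,k}(x,y)\big)\Big).$$

On $L_i$ this expresses incrementation by one. Each of the two recursions uses the preceding formula only once, so all lengths are polynomial in $mh$. Complemented atoms occur only in (n2), and the dependency graph is the path $E_1\to\dots\to E_h$.

### 4.2 Proof of Theorem 4.1

Put $N=2^{m^h}$. Consider a one-tape alternating machine, and an input on which all its computations halt and fit in $N-2$ cells. Write configurations as words of length $N$, with the state attached to the scanned letter and with $\#$ at both ends. The head never enters the end positions, but the machine notices a blocked attempt to do so.

Every non-halting configuration has a $0$-successor and a $1$-successor, possibly equal. The letter at an inner position of the $b$-successor is a function $\delta_b$ of the old letters at that position and its two neighbours.

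Call the elements of $L_h$ *cells*. Add an equivalence $F$, binary base symbols $\mathit{Next}_0,\mathit{Next}_1$, and unary symbols for the letters. Say that a cell $y$ *follows* a cell $x$ if $F(x,y)\wedge\mathit{Succ}_h(x,y)$. Let the initial configuration consist of $a_0\dots a_{r-1}$, then blanks $a_r$, and then $\#$. Using further unary symbols $J_0,\dots,J_r$, impose:

- **(m1)** Every cell has exactly one letter, and cells related by both $F$ and $E_h$ have the same letter. Cells satisfying $\mathit{Min}_h$ or $\mathit{Max}_h$ carry $\#$.
- **(m2)** Every cell is $F$-equivalent to a cell satisfying $\mathit{Min}_h$. Every cell not satisfying $\mathit{Max}_h$ is followed by a cell.
- **(m3)** Some cell satisfies $\mathit{Min}_h$ and $J_0$. A cell following a cell in $J_i$ lies in $J_{\min(i+1,r)}$. A cell in $J_i$ carries $a_i$ unless it satisfies $\mathit{Max}_h$.
- **(m4)** Suppose that cells $x_1,x_2,x_3$ follow one another and carry $c_1,c_2,c_3$. Then every cell $y$ satisfying
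 $$E_h(x_2,y)\wedge\exists zz'\,\big(F(x_2,z)\wedge\mathit{Next}_b(z,z')\wedge F(z',y)\big)$$
 carries $\delta_b(c_1,c_2,c_3)$.
- **(m5)** A cell with a universal state has a $\mathit{Next}_b$-edge to a cell for both $b$. A cell with an existential state has one for some $b$. No cell has a rejecting state.

These conditions need only unary negation and no complemented atoms. So their conjunction with (n1)–(n3) is stratified and has height $h$.

In a model, every $F$-class containing a cell spells a word of length $N$, by (m1) and (m2). One such word is the initial configuration, by (m3). Conditions (m4) and (m5) supply the successors needed for acceptance and exclude rejection. Since all computations halt, the machine accepts.

Conversely, an accepting computation tree gives a model. Take one $F$-class of $N$ cells for each node of the tree. For $i<h$, take one element of $L_i$ for each number with $m^i$ bits. Interpret the symbols as intended, with $E_i$ the identity outside $L_i$ and $F$ the identity outside $L_h$.

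Taking $m=2$ and $h$ polynomial in the input length simulates alternating doubly exponential space. This proves 3-ExpTime-hardness. Hardness for fixed height is inherited from UNFO, and both upper bounds come from Theorem 3.1.

For part 2, use a fixed deterministic machine which counts through all binary words on its $N-2$ cells and then accepts. Every model contains at least $2^{N-2}$ different $F$-classes. ∎

## 5 Undecidable variants

In each reduction below we build a sentence from a domino system. A tiling of a torus will give a finite model, and any model will give a tiling of $\mathbb N\times\mathbb N$. By the inseparability result in Section 2.3, both satisfiability and finite satisfiability are then undecidable. The finite model property fails too, since for these first-order fragments it would imply decidability.

### 5.1 Cyclic dependencies

For a finite directed graph $G$ on distinguished symbols, let UNFO+EQ$^\pm[G]$ consist of the sentences whose dependency graph is a subgraph of $G$.

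**Theorem 5.1.** *If $G$ is acyclic, then UNFO+EQ$^\pm[G]$ has the finite model property with a doubly exponential bound, and its satisfiability problem is 2-ExpTime-complete. Otherwise its satisfiability and finite satisfiability problems are undecidable.*

*Proof.* The first assertion follows from Theorem 3.1 and the lower bound for UNFO.

Suppose that $G$ has a cycle. For each arc $E'\to E''$ on it, impose $\forall xy(E'(x,y)\to E''(x,y))$. All equivalences on the cycle then coincide. Fix an arc $E\to F$ of the cycle, where possibly $E=F$. Take base symbols $H,V$, impose (2) for $R=H$ and for $R=V$, and add

$$\forall x\,\exists yzu\,\big(H(x,y)\wedge V(x,z)\wedge V(y,u)\wedge H(z,u)\big).$$

Say also that each element carries exactly one domino, that $E$-equivalent elements carry the same domino, and that $H$-edges and $V$-edges join compatible dominoes. The resulting sentence lies in UNFO+EQ$^\pm[G]$.

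In any model, $H$ and $V$ induce commuting total functions $\eta,\nu$ on the $E$-classes. Fix a class $c$. Placing the domino of $\eta^i\nu^j(c)$ at $(i,j)$ tiles $\mathbb N\times\mathbb N$. Conversely, a tiled torus, with all equivalences interpreted as the identity, is a finite model. ∎

### 5.2 Relations other than equivalences

Let $\mathcal K$ be a non-empty class of reflexive binary relations axiomatized by universal Horn sentences, possibly with equality. Examples are equivalences, preorders, partial orders, and reflexive symmetric relations. Such a class is closed under isomorphisms, substructures and non-empty direct products.

Let $\mathcal L(\mathcal K)$ be our logic with a single distinguished symbol $S$, interpreted in $\mathcal K$, and with $S$ and $\overline S$ never occurring in the same block.

**Theorem 5.2.** *Suppose that $\mathcal K$ is the class of all equivalences, of all total relations, or of all reflexive relations on one element. Then $\mathcal L(\mathcal K)$ is decidable and has the finite model property. For every other $\mathcal K$ as above, satisfiability and finite satisfiability of $\mathcal L(\mathcal K)$ are undecidable.*

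*Proof.* Equivalences are covered by Theorem 3.1. For total relations the logic reduces to UNFO, and the one-element case is trivial.

Assume first that $\mathcal K$ contains only equivalences. Every total relation embeds in a power of the two-element total relation, and every identity relation embeds in a power of the two-element identity. Every equivalence embeds in the product of a total relation and an identity relation. Hence $\mathcal K$ is determined by which of the two two-element equivalences it contains.

The only possibility not yet treated is the class of identity relations. There $\overline S$ is inequality. We use the domino sentence of Theorem 5.1, with equality in place of $E$ and with $S$ in place of $F$.

Now assume that some $(Y,S)\in\mathcal K$ is not an equivalence. Passing to a substructure, we may take $Y$ finite. There are $r_0,r_1,c_0,c_1\in Y$ such that

$$S(r_i,c_j)\quad\text{iff}\quad(i,j)\ne(1,1).\tag{3}$$

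Indeed, if $S(a,b)$ holds and $S(b,a)$ fails, take $(r_0,r_1,c_0,c_1)=(a,b,b,a)$. If $S(a,b)$ and $S(b,c)$ hold and $S(a,c)$ fails, take $(b,a,b,c)$.

Use a unary symbol $Z$ for grid points, and binary base symbols $V,C_0,C_1$. For $i=0,1$ put

$$H_i(x,y):=Z(x)\wedge\exists v\,\big(C_i(y,v)\wedge S(x,v)\big).$$

Require that $Z$ be non-empty. Require each element of $Z$ to have a $C_0$-successor, a $C_1$-successor, an $H_1$-successor in $Z$ and a $V$-successor in $Z$. Each element of $Z$ must carry exactly one domino, and dominoes must be compatible along $H_1$ and $V$. Finally, forbid matches of

$$Z(x)\wedge C_0(y,v)\wedge C_1(y,v')\wedge\overline S(x,v)\wedge\overline S(x,v'),$$

$$H_1(x,y)\wedge V(x,x')\wedge V(y,y')\wedge H_0(x',y').$$

No block contains both $S$ and $\overline S$.

In any model, the first prohibition gives $H_0(x,y)\vee H_1(x,y)$ for all $x,y\in Z$. The second then makes $H_1$ propagate along $V$ within $Z$. Choose an infinite $H_1$-path in $Z$, and an infinite $V$-path in $Z$ from each of its points. This yields a tiling of $\mathbb N\times\mathbb N$.

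Conversely, let $X$ be a tiled torus, and take the finite power $(Y,S)^X\in\mathcal K$. Identify $x\in X$ with the vector that has $r_1$ at coordinate $x$ and $r_0$ elsewhere. Let $Z$ be the set of these vectors. For $X'\subseteq X$, let $\kappa(X')$ have $c_0$ on $X'$ and $c_1$ elsewhere. By (3), $S(x,\kappa(X'))$ holds iff $x\in X'$.

If $y\in X$ has left neighbour $x$, give $y$ the single $C_1$-successor $\kappa(\{x\})$ and the single $C_0$-successor $\kappa(X\setminus\{x\})$. Then $H_1$ is the horizontal successor relation, and $H_0$ is its complement in $X^2$. With $V$ and the dominoes taken from the torus, all the axioms hold. ∎

The extraction of the tiling used no property of $S$. So the last reduction also applies when $S$ is an unconstrained binary relation. In this sense equivalences are easier to complement than base relations.

## 6 Guarded negation with complemented equivalences

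Extend the grammar of Section 2.1 by guarded negation $\gamma\wedge\neg\theta$ [3], where $\gamma$ is a base atom or an equality containing all free variables of $\theta$. Call this logic BGNFO+EQ$^\pm$. Blocks, stratification and height are defined as before, counting the new negations as well.

**Theorem 6.1.** *Theorems 3.1, 4.1 and 5.1 hold with BGNFO+EQ$^\pm$ in place of UNFO+EQ$^\pm$.*

*Proof.* The lower bounds and the undecidability results are inherited. Section 3 applies to all systems, so only Lemma 2.2 needs to be extended.

An equality guard reduces to unary negation, since $x=y\wedge\neg\theta(x,y)$ is equivalent to $x=y\wedge\neg\theta(x,x)$. Any other guarded negation can be written as $R(\bar z)\wedge\neg\theta(\bar z)$, where $\theta(\bar x)$ is a formula in distinct variables $\bar x$, one for each position of $R$.

Introduce a symbol $P_\theta$ of the same arity as $R$, and replace the subformula by $R(\bar z)\wedge P_\theta(\bar z)$. Add the conjunct $P_\theta(\bar x)\vee\theta^D(\bar x)$ to $\psi_R$, and forbid $P_\theta(\bar x)\wedge\theta^{\neq}(\bar x)$. The resulting patterns are stratified for the same reason as before.

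A model of the sentence expands to a model of the system by interpreting $P_\theta$ as $\neg\theta$. Conversely, the induction in Lemma 2.2 shows that $P_\theta$ agrees with $\neg\theta$ on all $R$-tuples over $U$. These are the only tuples on which the replacement depends. ∎

Without complemented atoms, this is the logic whose finite satisfiability was left open in [12]. That special case is much simpler. One can replace each element by the tuple of itself and its classes, and apply the finite model property of guarded negation [3].

## 7 Conclusion

Among the restrictions given by a graph of permitted dependencies, exactly the acyclic ones allow complements of equivalences to be added to UNFO+EQ without losing decidability or the finite model property. The bounds stay doubly exponential for each fixed acyclic graph, and grow by one exponential when the graph is part of the input.

Our lower bound uses more than two variables, and we do not know the exact complexity of stratified two-variable sentences. We also leave open whether finite satisfiability remains decidable when uncomplemented transitive relations, as in [13], are added.
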